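\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\ff}{\mathfrak f}
\newcommand{\fg}{\mathfrak g}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\ex}{\mathsf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\begin{document}

\begin{frontmatter}
\title{Hamiltonian Monte Carlo with Non-Log-Concave Momentum Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Geometric convergence of Hamiltonian Monte Carlo (HMC) with an asymmetrical momentum has been studied under strong convexity of the potential and kinetic energies, at least outside a ball. We remove both convexity assumptions. For a potential with bounded Hessian, and a momentum that may be asymmetrical, multimodal or heavy-tailed, we prove that Alternating Direction HMC converges geometrically in Wasserstein distance if and only if the target satisfies a Poincar\'e inequality. This holds for all integration times below a sharp threshold. We also determine the spectral gap up to a constant factor. For short times and kinetic energies that are convex at some distance, the factor is explicit and independent of the dimension. With the Metropolis-adjusted leapfrog integrator, exactly one more condition is needed: the acceptance probability must be bounded away from zero. This can fail at all small step sizes, even for a Gaussian target and a strongly log-concave momentum. It holds for every step size and every number of steps if the momentum is a finite mixture of hyperbolic distributions.
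\end{abstract}
\end{frontmatter}

\section{Introduction}

Hamiltonian Monte Carlo (HMC) samples from a target density $\ff=e^{-U}$ on $\R^d$ with the help of a momentum density $\fg=e^{-V}$ chosen by the user. At the position $q$ it draws $p$ from $\fg$, solves
\begin{equation}\label{eq:ham}
\dot X=\nabla V(Y),\qquad \dot Y=-\nabla U(X),\qquad (X(0),Y(0))=(q,p)
\end{equation}
up to a fixed time $T$, and moves to $X(T)$. We write $(Q,P)=(X(T),Y(T))$. In practice the motion is approximated by the leapfrog integrator and corrected by a Metropolis-Hastings step.

Most of the convergence theory concerns a Gaussian $\fg$. For the exact motion, \cite{CV} obtain the optimal rate for strongly convex $U$, and \cite{BEZ} treat potentials that are strongly convex outside a ball. \cite{Mon} needs only a functional inequality for the target and $T\sup|\nabla^2U|^{1/2}\le1/4$. Random integration times can give faster rates \citep{MSWW}. For the adjusted leapfrog chain, \cite{LBBG} and \cite{DMS} give sufficient conditions for geometric ergodicity, in terms of acceptance of inward moves or of the tails of $U$ and its first three derivatives. For symmetric non-Gaussian momenta, \cite{LFR} give conditions that rule out geometric ergodicity. For the Langevin diffusion, general kinetic energies are treated by \cite{ST}.

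The closest work is that of \cite{GLN}. They allow asymmetrical $\fg$ and introduce Alternating Direction HMC (AD-HMC), in which each forward motion is followed by a backward motion with a fresh momentum. Their main result (Theorem~3 there) asserts geometric convergence in the Wasserstein distance $W_1$ if $|\partial Q/\partial q|\le1$ everywhere and $|\partial Q/\partial q|\le\beta<1$ outside a ball. They apply it to densities $\ff$ and $\fg$ that are both strongly log-concave outside a ball (Corollary~2 there), and state a leapfrog version (Theorem~4 there). The sequel \citep{GLN24} assumes strong convexity of both energies everywhere. The momenta that perform best in the experiments of \cite{GLN}, however, are multimodal mixtures. For these the map $p\mapsto Q$ can fold at arbitrarily small $T$, so arguments that invert it are not available.

\textbf{Contributions.}
We replace the convexity conditions by a condition that is necessary and sufficient. Let $\lambda$ be the best constant in the Poincar\'e inequality of the target, and let $L_U$, $L_V$ be the large-scale smoothness constants defined in Sec.~\ref{sec:prelim}. Theorem~\ref{thm:main} shows that, for $T\sqrt{L_UL_V}<\pi$, AD-HMC converges geometrically in every $W_r$, $1\le r<\infty$, if and only if $\lambda>0$. The constant $\pi$ is optimal. If $\nabla V$ has bounded increments, the spectral gap is of exact order $T^2\lambda$. Theorem~\ref{thm:free} gives this order with explicit dimension-free constants for a class of non-convex $V$.

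Theorem~\ref{thm:leap} is the corresponding characterization for the leapfrog chain. It also applies to ordinary adjusted HMC with a symmetric momentum, including the Gaussian one. Corollary~\ref{cor:hyp} gives asymmetrical, multimodal momenta for which no restriction on the integrator is needed. Proposition~\ref{pro:counter} shows that Theorem~4 of \cite{GLN} is not valid without a further hypothesis. Our proofs use none of the convergence results of that paper.

Two properties of the motion take the place of convexity. Where the force $\nabla U$ is moderate, a minimax argument shows that all nearby points can be reached. Where the force is large, the initial or the final momentum must be large, and this is a rare event at equilibrium.

Our hypotheses concern the densities and not the derivative of the flow, and we do not claim that each single step contracts $W_1$. The constant in Theorem~\ref{thm:main} depends on $d$ and $\fg$. We obtain a dimension-free constant only under the stronger hypotheses of Theorem~\ref{thm:free}.

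Sec.~\ref{sec:prelim} contains the assumptions and notation. Sec.~\ref{sec:conv} treats the exact motion and develops the general estimates. Sec.~\ref{sec:leap} applies them to the leapfrog integrator, and Sec.~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Let $\mu=\ff\,dq$ and $\gamma=\fg\,dp$ be probability measures on $\R^d$, with $U,V\in C^2$. We write $|\cdot|$ for the Euclidean norm, the operator norm and Lebesgue measure. We assume the following, with $L_U,L_V>0$.
\begin{itemize}
\item[A1.] $|\nabla^2U|\le M$, and $|\nabla U(x)-\nabla U(y)|\le L_U|x-y|+b_U$ for all $x,y$.
\item[A2.] $|\nabla V|^2\le2L_VV_+$, where $V_+=V+b_V$ for a constant $b_V$, and $\gamma$ has a finite moment of some positive order.
\item[A3.] Either (i) $\sup_{|p-p'|\le1}|\nabla V(p)-\nabla V(p')|<\infty$, or (ii) $|\nabla U(q)|\to\infty$ as $|q|\to\infty$.
\end{itemize}

We record some consequences. On the half-ball
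\[
H_x=\{z:|z-x|\le1,\ \nabla U(x)\cdot(z-x)\le0\}
\]
we have $U\le U(x)+M/2$. Hence $\ff(x)\le C\mu(B(x,1))$, and $U$ is bounded below. By A2, $V_+\ge0$ and $\sqrt{V_+}$ is $\sqrt{L_V/2}$-Lipschitz, so
\begin{equation}\label{eq:growth}
|\nabla V(p)|\le L_V|p|+C,\qquad V_+(p)\le\tfrac12L_V|p|^2+C|p|+C .
\end{equation}
The Lipschitz property and the integrability of $\fg$ force $V(p)\to\infty$ as $|p|\to\infty$. The moment condition and H\"older's inequality give $\int e^{sV_+}d\gamma<\infty$ for small $s>0$.

The constants $L_U$ and $L_V$ do not see compact sets. If $|\nabla^2U|\le L_U$ outside a ball, then A1 holds. If $|\nabla^2V|\le L$ outside a ball, then A3(i) holds, and a step along $-\nabla V$ gives $(|\nabla V|-C)_+^2\le2L(V-\inf V)$. So the inequality in A2 holds for every $L_V>L$. Moreover, if $\fg=\sum_{i=1}^ke^{-V_i}$ and $w_i=e^{-V_i}/\fg$, then
\begin{equation}\label{eq:mix}
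\nabla V=\sum_iw_i\nabla V_i,\qquad 0\le\sum_iw_iV_i-V\le\log k .
\end{equation}
Thus A2 is preserved by finite mixtures, and it holds for every finite mixture of Gaussians.

\subsection{The Motion as a Dynamical System}

We treat exact and approximate motions together. For $N=\infty$, let $\cR(q,p)=(Q,P)$ be given by \eqref{eq:ham}. For an integer $N\ge1$, let $h=T/N$ and let $\cR$ be the leapfrog map
\begin{gather*}
X_0=q,\qquad Y_1=p-\tfrac h2\nabla U(q),\\
X_k=X_{k-1}+h\nabla V(Y_k),\qquad Y_{k+1}=Y_k-h\nabla U(X_k),\\
Q=X_N,\qquad P=Y_N-\tfrac h2\nabla U(X_N).
\end{gather*}
In both cases $\cR$ is a volume-preserving diffeomorphism. Up to the sign of the momenta, $\cR^{-1}$ is the forward motion for the kinetic energy $V(-p)$, which satisfies the same assumptions. Our condition on the time is
\begin{equation}\label{eq:time}
T\sqrt{L_UL_V}<\omega_N,\qquad \omega_N=2N\sin\frac{\pi}{2N},\quad\omega_\infty=\pi .
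\end{equation}

\emph{Normalization.} The substitution $q\to q/T$ replaces $(T,M,L_U,b_U)$ by $(1,T^2M,T^2L_U,Tb_U)$. In the rest of this subsection and in Secs.~\ref{sec:cover}--\ref{sec:wass} we take $T=1$ and fix $\theta$ with $L_UL_V/\omega_N^2\le\theta<1$. Unless stated otherwise, positive constants $c,C$ depend only on $d$, $V$, $\theta$, the constants in A1 and A2, and their subscripts.

For finite $N$, we place $X_k$ at time $kh$, and place $Y_k$ and $\dot X_k=(X_k-X_{k-1})/h$ at time $(k-\frac12)h$. Let $[\,\cdot\,]$ denote the average over $[0,1]$, computed by the trapezoidal rule on the first grid and by the midpoint rule on the second. For $N=\infty$ it is the integral. Put $|z|_2=[|z|^2]^{1/2}$. Summation or integration by parts shows that every trajectory satisfies
\begin{equation}\label{eq:weak}
\dot X=\nabla V(Y),\qquad [Y\cdot\dot z]=[\nabla U(X)\cdot z]+P\cdot z(1)-p\cdot z(0)
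\end{equation}
for all test paths $z$. If $z(0)=z(1)=0$ or $[z]=0$, then
\begin{equation}\label{eq:wirt}
\omega_N|z|_2\le|\dot z|_2,\qquad\sup|z|\le|\dot z|_2 .
\end{equation}
The first bound is Wirtinger's inequality. It follows from the Fourier expansion of the odd, respectively even, $2$-periodic extension of $z$.

\subsection{AD-HMC as a Markov Chain}

A step of AD-HMC draws $\xi=(p_1,p_2)$ from $\Gamma=\gamma\otimes\gamma$ and computes
\[
(Q,P_1)=\cR(q,p_1),\qquad(q',P_2)=\cR^{-1}(Q,p_2).
\]
With $\xi'=(P_2,P_1)$, the map $\sigma(q,\xi)=(q',\xi')$ is a volume-preserving involution. The move to $q'$ is accepted with probability
\[
\alpha=1\wedge e^{\cH-\cH\circ\sigma},\qquad\cH(q,\xi)=U(q)+V_+(p_1)+V_+(p_2).
\]
Let $\cA$ be the transition kernel, and let $a(q)=\int\alpha(q,\xi)\,\Gamma(d\xi)$. The measure $J=\alpha\cdot(\mu\otimes\Gamma)$ is invariant under $\sigma$, so $\cA$ is self-adjoint on $L^2(\mu)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of this space. The forms $\cE^\pm(f)=\frac12\int(f(q)\pm f(q'))^2dJ$ satisfy
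\begin{equation}\label{eq:forms}
\langle f,(1-\cA)f\rangle=\cE^-(f),\qquad\langle f,(1+\cA)f\rangle\ge\cE^+(f).
\end{equation}
For the exact motion, $\alpha=1$ and $\cA=\cK\cK^*$. Here $\cK f(q)=\int f(Q(q,p))\,\gamma(dp)$ is the kernel of plain HMC, and its adjoint $\cK^*$ is the kernel of the backward motion.

\subsection{Notions of Convergence}

\begin{defn}
A kernel $\cA$ converges geometrically in the Wasserstein distance $W_r$ if there is $\tau\in(0,1)$ such that $\sup_n\tau^{-n}W_r(\cA^n(q,\cdot),\mu)<\infty$ for every $q\in\R^d$.
\end{defn}

Let $\gap$ be one minus the norm of $\cA$ on the space $L^2_0$ of functions with mean zero. Let $C_b^1$ be the space of bounded functions with bounded continuous gradient. Let $\lambda\ge0$ be the largest constant such that
\[
\lambda\Var_\mu f\le\|\nabla f\|^2\qquad\text{for all }f\in C_b^1 .
\]
The target satisfies a Poincar\'e inequality when $\lambda>0$. The normalization above replaces $\lambda$ by $T^2\lambda$. If $\lambda>0$, then $\int e^{s|x|}d\mu<\infty$ for some $s>0$ \citep{GM}, and the inequality extends to Lipschitz functions.

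Since $2U(x-v)-U(x)\ge U(x-2v)-M|v|^2$, we have
\begin{equation}\label{eq:chi}
\int\Big(\frac{\ff(x-v)}{\ff(x)}\Big)^2\mu(dx)\le e^{M|v|^2}.
\end{equation}
If $\lambda>0$, testing against $x\cdot v/|v|$ gives $|v|^2\le\lambda^{-1}(e^{M|v|^2}-1)$. Letting $v\to0$ shows that $\lambda\le M$.

\section{Geometric Convergence in $W_r$}\label{sec:conv}

\subsection{A Necessary and Sufficient Condition}

Let $\mathcal I=\int\nabla V\nabla V^{\top}d\gamma$ be the Fisher information of the momentum. It is finite by A2.

\begin{thm}\label{thm:main}
Assume A1--A3, let the motion be exact, and let $0<T\sqrt{L_UL_V}<\pi$. The following are equivalent:
\begin{itemize}
\item[(a)] $\lambda>0$;
\item[(b)] $\gap>0$;
\item[(c)] AD-HMC converges geometrically in $W_1$;
\item[(d)] AD-HMC converges geometrically in $W_r$ for every $r\in[1,\infty)$.
\end{itemize}
They imply (d) for plain HMC, and they always hold under A3(ii). Under A3(i), if $T\le T_0$ and $T_0\sqrt{L_UL_V}<\pi$, then
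\begin{equation}\label{eq:order}
c\,T^2\lambda\le\gap\le|\mathcal I|\,T^2\lambda,
\end{equation}
where $c>0$ depends only on $d$, $V$, $T_0$ and the constants in A1 and A2.
\end{thm}

\begin{proof}
We use Propositions~\ref{pro:suff}--\ref{pro:wass} below, with $a\equiv1$. Proposition~\ref{pro:suff} gives (a)$\Rightarrow$(b) and the claim under A3(ii). It also gives the lower bound in \eqref{eq:order}, since for all $T\le T_0$ the normalized potential satisfies A1 with the constants $(T_0^2M,T_0^2L_U,T_0b_U)$. Proposition~\ref{pro:nec} gives (b)$\Rightarrow$(a). Proposition~\ref{pro:wass} gives (b)$\Rightarrow$(d) for both chains, and (c)$\Rightarrow$(b). The implication (d)$\Rightarrow$(c) is trivial.

For the upper bound, let $(q,p)$ have law $\mu\otimes\gamma$, which is invariant under the flow, and let $f\in C_b^1$. Then $\cK^*f(Q)$ is the conditional expectation of $f(q)$ given $Q$. Hence
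\begin{align*}
\cE^-(f)=\|f\|^2-\|\cK^*f\|^2&\le\ex(f(Q)-f(q))^2\\
&\le T\int_0^T\ex\big(\nabla f(X(t))\cdot\nabla V(Y(t))\big)^2dt\le T^2|\mathcal I|\,\|\nabla f\|^2 .\qedhere
\end{align*}
\end{proof}

The range of $T$ is optimal. If $T\sqrt{L_UL_V}\ge\pi$, take centered Gaussians with $\nabla^2V=L_VI$ and $\nabla^2U=\pi^2(T^2L_V)^{-1}I$. They satisfy A1--A3 and $\lambda>0$. But $Q=-q$, so $\cA$ is the identity. In the other direction, if $|\nabla V|^2=o(V)$ at infinity, as for Student momenta, then $L_V$ can be taken arbitrarily small and the theorem applies to every $T>0$.

In the setting of Corollary~2 of \cite{GLN}, the convexity of the kinetic energy can therefore be dropped.

\begin{cor}
Suppose that, outside a ball, $U$ is strongly convex, $|\nabla^2U|\le L_U$ and $|\nabla^2V|\le L_V$. Suppose that $\gamma$ has a finite moment of some positive order. Then exact HMC and AD-HMC converge geometrically in every $W_r$ whenever $0<T\sqrt{L_UL_V}<\pi$.
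\end{cor}

Indeed, A3(ii) holds, and A2 holds after an arbitrarily small increase of $L_V$. The next three subsections prove the propositions used above. They assume A1, A2 and \eqref{eq:time}, use the normalization $T=1$, and cover all $N\le\infty$.

\subsection{Two Properties of the Motion}\label{sec:cover}

\begin{lem}[A large force requires a large momentum]\label{lem:steep}
If $\cR(q,p)=(Q,P)$, then $|\nabla U(q)|\le C_1(1+|p|+|P|)$.
\end{lem}

\begin{proof}
In \eqref{eq:weak} take $z$ with $\dot z=Y$ and $[z]=0$. Since $[z]=0$, we may replace $\nabla U(X)$ there by $\nabla U(X)-\nabla U([X])$. By A1, \eqref{eq:wirt} and \eqref{eq:growth},
\[
|Y|_2\le\omega_N^{-1}\big(L_U\omega_N^{-1}|\dot X|_2+b_U\big)+|p|+|P|\le\theta|Y|_2+C+|p|+|P| .
\]
Hence $\sup|X-q|\le|\dot X|_2\le C(1+|p|+|P|)$. Constant $z$ in \eqref{eq:weak} gives $[\nabla U(X)]=p-P$. Therefore $|\nabla U(q)|\le|p-P|+M\sup|X-q|$.
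\end{proof}

The second property is a local and uniform form of the coverage that \cite{GLN} take as an assumption. For quadratic $V$, such statements are proved by minimizing the action \citep{CLS} or by degree theory \citep{DMS}. A non-convex $V$ has no Lagrangian to minimize. We look instead for a saddle point of the action in phase space, as is done for periodic orbits \citep{CZ,Rab}.

We use the saddle point theorem \citep[Theorem~4.6]{Rab} in the following form. Let $\cS$ be a $C^1$ function on a finite-dimensional space $F^-\oplus F^+$, with $F^-\ne\{0\}$. Suppose that $\cS\ge-c_0$ on $F^+$ and that $\cS\to-\infty$ at infinity in $F^-$. Suppose also that every sequence along which $\cS$ is bounded and $d\cS\to0$ is bounded. Then $\cS$ has a critical point at which $\cS\ge-c_0$.

\begin{lem}[Local coverage]\label{lem:cover}
For every $\Lambda$ there are $\delta_\Lambda,\rho_\Lambda>0$ with the following property. If $|\nabla U(q)|\le\Lambda$ and $|v|\le\delta_\Lambda$, then $Q(q,p)=q+v$ for some $p$ with $|p|\le\rho_\Lambda$.
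\end{lem}

\begin{proof}
First let $N<\infty$ and $|v|\le1$. Constants may depend on $\Lambda$, but not on $N$, $q$ or $v$. Put $u(y)=U(q+y)-U(q)$ and $\ell(t)=tv$. By A1, for all $x\in\R^d$ and $t\in[0,1]$,
\begin{equation}\label{eq:taylor}
\max\big\{u(x+\ell),\ x\cdot\nabla u(x+\ell)-u(x+\ell)\big\}\le\tfrac12L_U|x|^2+C|x|+C .
\end{equation}
For the second entry, note that it equals $\int_0^1x\cdot(\nabla u(x+\ell)-\nabla u(sx+\ell))\,ds-u(\ell)$.

Fix a smooth $\chi:\R\to[-2,2]$ with $|\chi'|\le1$ and $\chi(s)=s$ on $[-1,1]$. For a position path $x$ with $x(0)=x(1)=0$ and an arbitrary momentum path $Y$, define
\[
\cS(x,Y)=[Y\cdot\dot x]+\chi(v\cdot[Y])-[V_+(Y)]-[u(x+\ell)].
\]
The cutoff $\chi$ is needed because $V$ may grow sublinearly. We give the space of pairs the norm $(|\dot x|_2^2+|Y|_2^2)^{1/2}$. It has dimension $(2N-1)d$. The subspaces
\[
F^+=\{(x,\dot x/L_V)\},\qquad F^-=\{(x,y-\dot x):y\in\R^d\}
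\]
have dimensions $(N-1)d$ and $Nd$. They intersect trivially because $[\dot x]=0$, so they are complementary.

On $F^+$, the bounds \eqref{eq:growth}, \eqref{eq:wirt} and \eqref{eq:taylor} give
\[
\cS\ge\frac{1-\theta}{2L_V}|\dot x|_2^2-C|\dot x|_2-C\ge-c_0 .
\]
On $F^-$ we have $\cS\le-|\dot x|_2^2-[V_+(y-\dot x)]+2-\inf u$. This tends to $-\infty$, because $V_+$ is nonnegative and tends to infinity.

We claim that, for every $b$,
\begin{equation}\label{eq:apriori}
\cS\ge-b\ \text{ and }\ |d\cS|\le1\quad\Longrightarrow\quad|\dot x|_2+|Y|_2\le C_b .
\end{equation}
The bound on $d\cS$ implies that
\begin{equation}\label{eq:dS}
|\dot x+\chi'(v\cdot[Y])v-\nabla V(Y)|_2\le1,\qquad
\big|[Y\cdot\dot z]-[\nabla u(x+\ell)\cdot z]\big|\le|\dot z|_2
\end{equation}
for all $z$ vanishing at both ends. Put $\kappa=[V_+(Y)]$. The first inequality and A2 give $|\dot x|_2\le\sqrt{2L_V\kappa}+2$. The second, with $z=x$, together with \eqref{eq:taylor} and \eqref{eq:wirt}, gives
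\[
-b\le\cS\le\frac{\theta}{2L_V}|\dot x|_2^2+C|\dot x|_2+C-\kappa\le-(1-\theta)\kappa+C\sqrt\kappa+C .
\]
So $\kappa$, $|\dot x|_2$ and $\sup|\nabla u(x+\ell)|$ are at most $C_b$. Taking $\dot z=Y-[Y]$ in \eqref{eq:dS} gives $|Y-[Y]|_2\le C_b$. Hence $V_+(Y_k)+|Y_k-[Y]|^2\le C_b$ for some $k$. The sublevel sets of $V_+$ are bounded, so $|[Y]|\le C_b$. This proves \eqref{eq:apriori}.

The saddle point theorem now gives a critical point with $\cS\ge-c_0$, and \eqref{eq:apriori} bounds its norm by a constant $C\ge1$. If $|v|\le\delta_\Lambda:=1/C$, then $\chi'(v\cdot[Y])=1$ at this point. With $X=q+x+\ell$, the equation $d\cS=0$ reads $\dot X=\nabla V(Y)$ and $Y_{k+1}=Y_k-h\nabla U(X_k)$ for $0<k<N$. This is a leapfrog trajectory from $q$ to $q+v$ with initial momentum $p=Y_1+\frac h2\nabla U(q)$. Moreover $|p|\le|[Y]|+\sup|\nabla U(X)|\le\rho_\Lambda$.

Now let $N=\infty$. Since $\omega_n\uparrow\pi$, the case just proved applies to all large finite $n$, with a common $\theta<1$. It gives momenta $p_n$ with $|p_n|\le\rho_\Lambda$. The leapfrog maps converge to the exact flow uniformly on compact sets, so any limit point of $(p_n)$ has the required property.
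\end{proof}

The next proposition collects everything we shall use about the dynamics.

\begin{pro}\label{pro:step}
A step of AD-HMC has the following properties.
\begin{itemize}
\item[(i)] $|\nabla U(q)|\le C_1(1+|\xi|+|\xi'|)$.
\item[(ii)] If $|\nabla U(q)|\le\Lambda$ and $|\xi|\le\rho$, then $|q'-q|+|\xi'|\le C_{\Lambda,\rho}$ and $\alpha\ge c_{\Lambda,\rho}$.
\item[(iii)] For every $\Lambda$ there is $\delta\in(0,1]$ such that $\int\alpha\one_E(q')\,\Gamma(d\xi)\ge c_\Lambda|E|$ whenever $|\nabla U(q)|\le\Lambda$ and $E\subset B(q,\delta)$ is a Borel set. For $N=\infty$, also $\cK(q,E)\ge c_\Lambda|E|$.
\item[(iv)] Under A3(i), $|q'(x,\xi)-q'(y,\tilde\xi)|\le C(1+|x-y|+|\xi-\tilde\xi|)$.
\end{itemize}
\end{pro}

\begin{proof}
Part (i) is Lemma~\ref{lem:steep}. The first bound in (ii) follows from Gr\"onwall's inequality, \eqref{eq:growth} and $|\nabla U(x)|\le\Lambda+M|x-q|$. It bounds $\cH\circ\sigma-\cH$, which gives the second. Part (iv) also follows from Gr\"onwall's inequality, since A3(i) implies $|\nabla V(p)-\nabla V(p')|\le C(1+|p-p'|)$.

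For (iii), the trajectories from $q$ with $|p|\le\rho_\Lambda$ have bounded momenta, so both Hessians are bounded along them. Thus $p\mapsto Q(q,p)$ is $C_\Lambda$-Lipschitz on this ball. If $E\subset B(q,\delta_\Lambda)$, Lemma~\ref{lem:cover} shows that $\{|p|\le\rho_\Lambda:Q(q,p)\in E\}$ is mapped onto $E$. This set therefore has Lebesgue measure at least $C_\Lambda^{-d}|E|$, and $\gamma$-measure at least $c_\Lambda|E|$. This proves the claim for $\cK$.

The same bound holds for the backward motion. Apply both bounds with $\Lambda+M$ in place of $\Lambda$ and a common radius $2\delta\le1$. The forward motion lands in $B(q,\delta)$ with probability at least $c_\Lambda$. From any point of that ball, the backward motion lands in $E\subset B(q,\delta)$ with probability at least $c_\Lambda|E|$. Only bounded momenta are used, so (ii) bounds $\alpha$ from below.
\end{proof}

\subsection{The Spectral Gap}

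We compare $\cE^-$ with the Dirichlet form of a Metropolis random walk,
\[
\cO_s(f)=\iint_{|x-y|\le s}(f(x)-f(y))^2\,\big(\ff(x)\wedge\ff(y)\big)\,dx\,dy .
\]
This is a bounded form on $L^2(\mu)$. Let $\cO_s^\Lambda$ be the same integral restricted to $|\nabla U(x)|\le\Lambda$. Given $f$, define
\[
G_s(x)^2=\int(f(x)-f(z))^2\,\one\{|z-x|\le s,\ U(z)\le U(x)+M+1\}\,dz .
\]
Part (iv) of the next lemma is an instance of the smoothing argument of \cite{AP}, who prove such bounds for random walk Metropolis. We include the short proof.

\begin{lem}\label{lem:osc}
Let $f\in L^2(\mu)$.
\begin{itemize}
\item[(i)] $\cO_s^\Lambda(f)\le n^{d+2}e^{Ms^2/8}\,\cO_{s/n}^{\Lambda+Ms}(f)$ for integers $n\ge1$ and $\Lambda\le\infty$. In particular, $\|G_s\|^2\le e^{M+1}\cO_s(f)\le C_s\cO_1(f)$.
\item[(ii)] If $|x-y|\le s$, then $(f(x)-f(y))^2\le C(G_{s+1}(x)^2+G_{s+1}(y)^2)$.
\item[(iii)] If $f\in C_b^1$, then $\cO_1(f)\le C\|\nabla f\|^2$.
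\item[(iv)] $\lambda\Var_\mu f\le C\cO_1(f)$.
\end{itemize}
\end{lem}

\begin{proof}
On a segment of length at most $s$ with ends $x,y$, we have $U\le\max\{U(x),U(y)\}+Ms^2/8$. For (i), write $y=x+nz$, apply Cauchy-Schwarz to the $n$ increments of $f$ along the points $x+jz$, and change variables in each term. For (iii), integrate $\nabla f$ along the segment. For (ii), suppose that $U(x)\le U(y)$, and average the bound $2(f(x)-f(z))^2+2(f(y)-f(z))^2$ over $z\in H_x$.

For (iv) we may assume that $f$ is bounded. Let $\psi$ be a smooth probability density supported in $B(0,\frac12)$, and put
\[
e=\frac{\nabla U}{2\sqrt{1+|\nabla U|^2}},\qquad\phi(x)=\int f(z)\,\psi(z-x+e(x))\,dz .
\]
Then $|\nabla e|\le M/2$ and $\phi\in C_b^1$. On the support of the kernel we have $|z-x|\le1$ and $\nabla U(x)\cdot(z-x)\le\frac12$, so $U(z)\le U(x)+M+1$. The kernel and its gradient in $x$ are bounded, and their integrals in $z$ are $1$ and $0$. Hence $|\phi-f|+|\nabla\phi|\le CG_1$. Since $\lambda\le M$,
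\[
\lambda\Var_\mu f\le2M\|f-\phi\|^2+2\|\nabla\phi\|^2\le C\cO_1(f).\qedhere
\]
\end{proof}

AD-HMC need not dominate a random walk where the force is large, and the set where the force is moderate may be unbounded and disconnected. We deal with this by moving pairs of nearby points with the dynamics. The resulting term is small enough to be absorbed.

\begin{pro}\label{pro:suff}
Suppose that $a\ge a_0>0$. Under A3(i), $\gap\ge c_{a_0}\lambda$. Under A3(ii), $\gap>0$.
\end{pro}

\begin{proof}
Constants may depend on $a_0$. Fix $\rho$ with $\Gamma(|\xi|>\rho)\le a_0/2$. For a large $\rho'$, to be chosen, put
\begin{equation}\label{eq:D}
\eta=\Gamma(|\xi|>\rho'),\qquad\Lambda=C_1(1+\rho+\rho'),\qquad D=\{|\nabla U|>\Lambda\}.
\end{equation}
Let $\nu_x$ be the image of $\alpha(x,\xi)\one\{|\xi|\le\rho\}\Gamma(d\xi)$ under $\xi\mapsto q'(x,\xi)$. Its mass lies in $[a_0/2,1]$. By Proposition~\ref{pro:step}(i), $q\in D$ and $|\xi|\le\rho$ imply $|\xi'|>\rho'$. Since $J$ is invariant under $\sigma$, every $G\in L^2(\mu)$ satisfies
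\begin{equation}\label{eq:rare}
\int_D\nu_x(G^2)\,\mu(dx)\le\int_{|\xi'|>\rho'}G(q')^2dJ=\int_{|\xi|>\rho'}G(q)^2dJ\le\eta\|G\|^2 .
\end{equation}
By Proposition~\ref{pro:step}(iii), for every $\Lambda'$ there is $\delta\in(0,1]$ such that
\begin{equation}\label{eq:local}
\iint_{|x-y|\le\delta,\ |\nabla U(x)|\le\Lambda'}(f(x)\pm f(y))^2\,\ff(x)\,dx\,dy\le C_{\Lambda'}\cE^\pm(f).
\end{equation}
With Lemma~\ref{lem:osc}(i), this gives, for all finite $s$ and $\Lambda'$,
\begin{equation}\label{eq:moderate}
\cO_s^{\Lambda'}(f)\le C_{s,\Lambda'}\cE^-(f).
\end{equation}

\emph{The bottom of the spectrum.} Integrate $f(x)^2\le2(f(x)\pm f(x'))^2+2f(x')^2$ against $\nu_x(dx')\mu(dx)$ over $x\in D$. By \eqref{eq:rare}, this gives $\frac{a_0}2\int_Df^2d\mu\le4\cE^\pm(f)+2\eta\|f\|^2$. If $\eta\le a_0/8$, it follows that
\begin{equation}\label{eq:outside}
\|f\|^2\le\frac{16}{a_0}\cE^\pm(f)+2\int_{D^c}f^2d\mu .
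\end{equation}
For $x\in D^c$, square the identity
\[
2f(x)=(f(x)+f(y))+(f(x)+f(z))-(f(y)+f(z))
\]
and average over $y,z\in B(x,\delta/2)$, where $\delta$ corresponds to $\Lambda'=\Lambda+M$. Since $\ff(x)\le C_\Lambda\ff(y)$ there, \eqref{eq:local} gives $\int_{D^c}f^2d\mu\le C_\Lambda\cE^+(f)$. Hence $\cE^+(f)\ge c\|f\|^2$. By \eqref{eq:forms} and $\lambda\le M$, it remains to bound $\cE^-$ from below.

\emph{The case A3(ii).} The set $D^c$ lies in a ball $B$. Subtract a constant from $f$ so that $\int_Bf\,d\mu=0$. Then \eqref{eq:moderate} gives $\int_Bf^2d\mu\le C\cE^-(f)$, with $C$ depending on $U$. By \eqref{eq:outside}, $\Var_\mu f\le C\cE^-(f)$.

\emph{The case A3(i).} Let $x,y\in D$ with $|x-y|\le1$. By Proposition~\ref{pro:step}(iv), any $x'$ and $y'$ in the supports of $\nu_x$ and $\nu_y$ satisfy $|x'-y'|\le s$, where $s$ depends on $\rho$ but not on $\rho'$. Compare $f(x)$ with $f(y)$ through $x'$ and $y'$, use Lemma~\ref{lem:osc}(ii) for the middle increment, and integrate against $\nu_x\otimes\nu_y$. We obtain $(f(x)-f(y))^2\le C(\Phi(x)+\Phi(y))$, where
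\[
\Phi(x)=\int\big\{(f(x)-f(x'))^2+G_{s+1}(x')^2\big\}\,\nu_x(dx').
\]
By \eqref{eq:rare} and Lemma~\ref{lem:osc}(i), $\int_D\Phi\,d\mu\le2\cE^-(f)+C_s\eta\,\cO_1(f)$. Pairs with a point outside $D$ contribute at most $2\cO_1^\Lambda(f)$ to $\cO_1(f)$. By \eqref{eq:moderate},
\[
\cO_1(f)\le C_\Lambda\cE^-(f)+C_2\,\eta\,\cO_1(f),
\]
where $C_2$ does not depend on $\rho'$. Choose $\rho'$ so large that also $C_2\eta\le\frac12$. As $\cO_1(f)$ is finite, $\cO_1(f)\le C\cE^-(f)$. Lemma~\ref{lem:osc}(iv) completes the proof.
\end{proof}

The first conclusion of the converse is the classical obstruction of \cite{RT}.

\begin{pro}\label{pro:nec}
If $\gap>0$, then $\inf a\ge\gap$ and $\lambda>0$.
\end{pro}

\begin{proof}
For a Borel set $E$ we have $\gap\cdot\mu(E)(1-\mu(E))\le\cE^-(\one_E)\le\int_Ea\,d\mu$. The function $a$ is continuous, so shrinking $E$ to a point gives the first claim.

Let $f\in C_b^1$ have mean zero. Integration by parts, with a cutoff, gives $\int f^2|\nabla U|^2d\mu\le4\|\nabla f\|^2+2dM\|f\|^2$. Let $\mathcal G=\{|\nabla U(q)|\le\Lambda,\ |\xi|\le\rho\}$. Split the integral defining $\cE^-$ over $\mathcal G\cup\sigma\mathcal G$ and its complement. The invariance of $J$ gives
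\[
\cE^-(f)\le\int_{\mathcal G}(f(q)-f(q'))^2dJ+2\int_{\mathcal G^c}f(q)^2dJ .
\]
On $\mathcal G$ the distance $|q'-q|$ is bounded, by Proposition~\ref{pro:step}(ii). So Lemma~\ref{lem:osc}(i)--(iii) bound the first term by $C_{\Lambda,\rho}\|\nabla f\|^2$. Therefore
\[
\gap\cdot\|f\|^2\le C_{\Lambda,\rho}\|\nabla f\|^2+\big(2\Gamma(|\xi|>\rho)+4dM\Lambda^{-2}\big)\|f\|^2 .
\]
For large $\rho$ and $\Lambda$ this is a Poincar\'e inequality.
\end{proof}

\subsection{From the Spectral Gap to Wasserstein Distances}\label{sec:wass}

The kernel may have a singular part, so convergence from every starting point needs an argument. We use a splitting in the manner of \cite{Num}. For the converse direction, compare \cite{HSV}. In this subsection constants may depend on $U$ and on the gap.

\begin{pro}\label{pro:wass}
If $\gap>0$, then $\cA$ converges geometrically in every $W_r$, and so does $\cK$ when $N=\infty$. If $\cA$ converges geometrically in $W_1$, then $\gap>0$.
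\end{pro}

\begin{proof}
Let $\gap>0$. By Proposition~\ref{pro:nec}, $a_0=\inf a>0$ and $\lambda>0$. Realize a step by accepting when $\upsilon\le\alpha$, with $\upsilon$ uniform on $[0,1]$. Put $Z=V_+(p_1)+V_+(p_2)-\log\upsilon$. Then $Z\ge0$, its law does not depend on the position, and it has an exponential moment. The increment $\Delta$ of $U$ satisfies $\Delta\le Z$, and on acceptance
\[
\Delta\le Z-V_+(P_1)-V_+(P_2).
\]
Use the notation \eqref{eq:D}, with $\rho'$ so large that $|\xi'|>\rho'$ implies $V_+(P_1)+V_+(P_2)\ge w:=2(1+\ex Z)/a_0$. For a step from $D$, let $E$ be the event that $|\xi|\le\rho$ and the move is accepted. It has probability at least $a_0/2$. So $\Delta\le Z-w\one_E$, and the right side has mean at most $-1$. Hence, for small $s>0$, $\ex e^{s\Delta}\le1-s+Cs^2$ uniformly on $D$.

By Proposition~\ref{pro:step}(iii), $\cA=\mathcal B+\mathcal C$ with $\mathcal C\ge0$, where $\mathcal B(x,\cdot)$ is $\varepsilon\one_{D^c}(x)$ times the uniform law on $B(x,\delta)$, for some $\varepsilon>0$. Put $U_+=U-\inf U$ and $\Psi=e^{sU_+}$. On $D^c$ we have $\mathcal C\Psi/\Psi\le\ex e^{sZ}-\varepsilon e^{-s(\Lambda+M)}$, which tends to $1-\varepsilon$ as $s\to0$. So there are $s\in(0,\frac12]$ and $\beta<1$ with $\mathcal C\Psi\le\beta\Psi$ on all of $\R^d$.

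Let $|f|\le1$ have mean zero, and choose $\varrho\in(1-\gap,1)$. By Cauchy-Schwarz,
\[
|\mathcal B\cA^mf|\le1\wedge Ce^{U_+/2}\varrho^m\le C\Psi\varrho^{2sm}.
\]
The identity $\cA^n=\mathcal C^n+\sum_{k=0}^{n-1}\mathcal C^k\mathcal B\cA^{n-k-1}$ now gives
\begin{equation}\label{eq:tv}
\|\cA^n(q,\cdot)-\mu\|_{TV}\le C\Psi(q)\tau^n\qquad\text{for all $q$, with some }\tau<1 .
\end{equation}
The exponential tail of $\mu$ and $\ff(x)\le C\mu(B(x,1))$ give $|x|\le C(1+U_+(x))$. Since $\Delta\le Z$, the $n$th iterate has $L^{2r}$ norm at most $C_r(1+U_+(q)+n)$. A maximal coupling, H\"older's inequality and \eqref{eq:tv} yield
\[
W_r(\cA^n(q,\cdot),\mu)\le C_r(1+U_+(q)+n)\,\big(\Psi(q)\tau^n\big)^{1/(2r)} .
\]
The norm of $\cK$ on $L_0^2$ is $\sqrt{1-\gap}$, so the same proof applies to $\cK$, with $\xi=p$ and $\xi'=P$.

Conversely, suppose that $k(q)=\sup_n\tau^{-n}W_1(\cA^n(q,\cdot),\mu)$ is finite for all $q$. Let $f$ be bounded and Lipschitz with mean zero. Let $\phi$ be bounded and vanish outside a sublevel set of $k$. Then $\langle\phi,\cA^nf\rangle=O(\tau^n)$. These numbers are the moments of the signed spectral measure of the pair $(\phi,f)$, so its Stieltjes transform extends analytically to $|z|>\tau$. By the inversion formula, the measure vanishes outside $[-\tau,\tau]$. Such $\phi$ are dense in $L^2(\mu)$ and such $f$ are dense in $L_0^2$. Hence $\gap\ge1-\tau$.
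\end{proof}

\subsection{A Dimension-Free Rate}

For shorter times, a different argument gives explicit constants. Split $p$ into blocks $p^{(i)}$ of any sizes; a single block is allowed. Suppose that $V(p)=\sum_iV_i(p^{(i)})$ and that, for some $m,R>0$ and all $i$,
\begin{equation}\label{eq:far}
(\nabla V_i(y)-\nabla V_i(y'))\cdot(y-y')\ge mR^2\qquad\text{whenever }|y-y'|=R .
\end{equation}
If $|\nabla^2V_i|\le L$ everywhere and $\nabla^2V_i\succeq m_0I$ outside a ball of radius $R_0$, this holds with $m=m_0/2$ and $R=4R_0(1+L/m_0)$. By \eqref{eq:mix}, it also holds with $m=1/2$ for any finite mixture of Gaussians with identity covariance whose means are within distance $R/2$ of each other.

\begin{thm}\label{thm:free}
Suppose that $|\nabla^2U|\le M$, $|\nabla^2V|\le L$ and \eqref{eq:far} hold, and put $\zeta=(m/L)^2e^{-LR^2/4}$. If the motion is exact and $T^2ML\le\zeta/20$, then
\[
\tfrac14\zeta\,LT^2\lambda\le\gap\le LT^2\lambda .
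\]
If $\lambda>0$, then every initial law $\nu$ with $d\nu/d\mu\in L^2(\mu)$ satisfies
\[
W_1(\nu\cA^n,\mu)\le\lambda^{-1/2}\big(1-\tfrac14\zeta LT^2\lambda\big)^n\,\Big\|\frac{d\nu}{d\mu}-1\Big\| .
\]
\end{thm}

The proof contracts a modified Sobolev norm, as in \cite{Vil} and, for Gaussian momenta, \cite{Mon}. The matrix $\partial Q/\partial p$ is now indefinite. We recover positivity by averaging it over momentum shifts in the direction of the gradient that is being estimated.

\begin{proof}
The bound \eqref{eq:chi} for $\fg$ and Fatou's lemma give $|\mathcal I|\le L$. So the upper bound follows as in Theorem~\ref{thm:main}. The bound on $W_1$ follows from the lower bound by Kantorovich duality, since a $1$-Lipschitz function has variance at most $1/\lambda$.

For the lower bound, let $\lambda>0$ and use the variables $q/(T\sqrt L)$, $\sqrt Lp$ and $t/T$. In these variables $T=L=1$ and $\zeta=m^2/\Theta\le1$, where $\Theta=e^{R^2/4}$. Also $\lambda\le M\le\zeta/20$. We must show that $\gap\ge\zeta\lambda/4$.

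Put $\varepsilon=\cosh\sqrt M-1\le0.0255\,\zeta$. Let $A=\partial Q/\partial q$, $B=\partial Q/\partial p$ and $\bar V=\int_0^1\nabla^2V(Y(t))\,dt$. The matrix $\bar V$ is block diagonal, and $|\bar V|\le1$. Picard iteration of the linearization of \eqref{eq:ham} gives $|A-I|\le\varepsilon$ and $|\partial Y(t)/\partial p-I|\le\varepsilon$. Hence $|B-\bar V|\le\varepsilon$, and $\Xi=B^\top A^{-\top}$ satisfies $|\Xi-\bar V|\le3\varepsilon$.

Let $e$ be a unit vector in one block. The momenta of the trajectories started at $(q,p\pm Re/2)$ differ at all times by $Re$, up to an error of norm at most $\varepsilon R$. By \eqref{eq:far}, their final positions differ by at least $(m-\varepsilon)R$ in the direction $e$. This difference is $\int_{-R/2}^{R/2}e\cdot B(q,p+re)e\,dr$. Therefore
\begin{equation}\label{eq:twist}
\frac1R\int_{-R/2}^{R/2}e\cdot\bar V(q,p+re)e\,dr\ge m-2\varepsilon .
\end{equation}

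Let $f\in C_b^1$, $F=f(Q(q,p))$ and $\phi=\cK f\in C_b^1$. Fix $q$, and put
\[
v_0^2=\int(F-\phi)^2d\gamma,\qquad v_1^2=\int|\nabla_qF-\nabla\phi|^2d\gamma .
\]
Write $\nabla\phi(q)=\sum_ic_ie_i$, where $e_i$ is a unit vector in the $i$th block. Define
\[
w_i(p)=\frac1R\int_{-R/2}^{R/2}\frac{\fg(p-re_i)}{\fg(p)}\,dr,\qquad
s_i(p)=\frac{\fg(p-Re_i/2)-\fg(p+Re_i/2)}{R\,\fg(p)} .
\]
By \eqref{eq:chi} for $\fg$, we have $\int w_i^2d\gamma\le\Theta$ and $\int s_i^2d\gamma\le4R^{-2}(\Theta-1)\le\Theta$. The $s_i$ are independent and have mean zero. The vector field $\mathbf w=\sum_ic_iw_ie_i$ has norm at most $\sqrt\Theta|\nabla\phi|$ in $L^2(\gamma)$. The fundamental theorem of calculus along each $e_i$ gives
\[
\int\mathbf w\cdot\nabla_pF\,d\gamma=\int(F-\phi)\sum_ic_is_i\,d\gamma\le\sqrt\Theta\,|\nabla\phi|\,v_0 .
\]
On the other hand,
\[
\nabla_pF=\Xi\nabla_qF=\bar V\nabla\phi+(\Xi-\bar V)\nabla\phi+\Xi(\nabla_qF-\nabla\phi).
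\]
By \eqref{eq:twist} and the block structure, $\int\mathbf w\cdot\bar V\nabla\phi\,d\gamma\ge(m-2\varepsilon)|\nabla\phi|^2$. Estimate the other two terms by Cauchy-Schwarz and divide by $\sqrt\Theta|\nabla\phi|$. This gives
\[
(\sqrt\zeta-5\varepsilon)|\nabla\phi|\le v_0+(1+3\varepsilon)v_1 ,
\]
which is also true where $\nabla\phi=0$. Since $\sqrt\zeta-5\varepsilon\ge0.87\sqrt\zeta$ and $1+(1+3\varepsilon)^2\le2.2$, we obtain $\frac\zeta3|\nabla\phi|^2\le v_0^2+v_1^2$.

Now integrate in $q$. The invariance of $\mu\otimes\gamma$ gives
\[
\int v_0^2\,d\mu=\|f\|^2-\|\phi\|^2,\qquad\int v_1^2\,d\mu\le(1+\varepsilon)^2\|\nabla f\|^2-\|\nabla\phi\|^2 .
\]
Put $\cN(f)=\|f\|^2+(1+\zeta/3)\|\nabla f\|^2$. Since $(1+\varepsilon)^2\le1+0.052\,\zeta$,
\[
\cN(\cK f)\le\cN(f)-0.28\,\zeta\|\nabla f\|^2 .
\]
If $f$ has mean zero, then $\lambda\cN(f)\le\frac{16}{15}\|\nabla f\|^2$, because $\lambda\le1/20$. So $\cN(\cK f)\le(1-\zeta\lambda/4)\cN(f)$. The same holds for $\cK^*$, since $V(-p)$ satisfies the same hypotheses. Hence $\|\cA^nf\|\le(1-\zeta\lambda/4)^n\cN(f)^{1/2}$ on a dense subspace of $L^2_0$. The spectral theorem gives $\gap\ge\zeta\lambda/4$.
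\end{proof}

\section{AD-HMC with the Leapfrog Integrator}\label{sec:leap}

\subsection{A Necessary and Sufficient Condition}

\begin{thm}\label{thm:leap}
Assume A1--A3. Let the motion consist of $N$ leapfrog steps of size $h$, where
\[
0<h\sqrt{L_UL_V}<2\sin\frac\pi{2N}.
\]
For Metropolis-adjusted AD-HMC, each of the statements (b), (c), (d) of Theorem~\ref{thm:main} is equivalent to
\[
\lambda>0\qquad\text{and}\qquad\inf_qa(q)>0 .
\]
If $\fg$ is symmetric, the same is true for ordinary Metropolis-adjusted HMC, with $a$ its own acceptance probability.
\end{thm}

\begin{proof}
The condition on $h$ is \eqref{eq:time}, so the first claim follows from Propositions~\ref{pro:suff}--\ref{pro:wass}. For ordinary HMC take $\xi=p$, $\Gamma=\gamma$, $\cH=U+V_+$ and $\sigma(q,p)=(Q,-P)$. For symmetric $\fg$ this is a volume-preserving involution. The proof of Proposition~\ref{pro:step} gives (i)--(iv) for a single motion. Propositions~\ref{pro:suff}--\ref{pro:wass} use no other property of the step.
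\end{proof}

For $N\ge2$ the bound on $h$ is optimal. For centered Gaussians with $\nabla^2U=L_UI$ and $\nabla^2V=L_VI$, equality makes the eigenvalues of one leapfrog step equal to $e^{\pm i\pi/N}$. Then $\cR=-I$ and $a\equiv1$, but $\cA$ is the identity.

\subsection{Momenta That Admit Every Step Size}

\begin{cor}\label{cor:hyp}
Suppose that $\nabla^2U$, $\nabla V$ and $V(p)-p\cdot\nabla V(p)$ are bounded. Then for every $h>0$ and every $N\ge1$, Metropolis-adjusted AD-HMC converges geometrically in every $W_r$ if and only if $\lambda>0$. The same holds for ordinary Metropolis-adjusted HMC if $\fg$ is symmetric.
\end{cor}

\begin{proof}
The derivative of $t\mapsto V(tp)/t$ is $O(t^{-2})$, uniformly in $p$. Hence
\begin{equation}\label{eq:hom}
|V(tp)-tV(p)|\le C|t-1|\qquad\text{for all }t>0 .
\end{equation}
Since $V$ is Lipschitz and $\fg$ is integrable, $V$ tends to infinity. By \eqref{eq:hom} it grows linearly. So A3(i) holds, and A2 holds with any $L_V>0$. Theorem~\ref{thm:leap} therefore applies to all $h$ and $N$, and it remains to show that $\inf a>0$.

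Normalize $T=1$. Let $|p|\le1$, $F=\nabla U(q)$ and $t_k=(k-\frac12)/N$. The terms $O(1)$ below may depend on $N$ but not on $q$. The velocity is bounded, so $X_k=q+O(1)$, $Y_k=-t_kF+O(1)$ and $P=-F+O(1)$. By \eqref{eq:hom},
\[
-t_kF\cdot\nabla V(Y_k)=Y_k\cdot\nabla V(Y_k)+O(1)=V(Y_k)+O(1)=t_kV(-F)+O(1).
\]
It follows that
\[
U(Q)-U(q)=F\cdot[\nabla V(Y)]+O(1)=-V(-F)+O(1).
\]
Also $V(P)-V(p)=V(-F)+O(1)$. So the energy error is bounded uniformly in $q$. The same holds for the backward motion. Hence $\alpha$ is bounded away from zero on $\{|\xi|\le1\}$.
\end{proof}

The hypotheses hold for the relativistic kinetic energy of \cite{Lu}. They hold for the hyperbolic distributions
\[
V(p)=\sqrt{1+|S(p-p_0)|^2}+\beta\cdot S(p-p_0)+\text{const},\qquad S\text{ invertible},\ |\beta|<1,
\]
which are skewed when $\beta\ne0$. By \eqref{eq:mix}, they hold for all finite mixtures of these.

\subsection{The Condition on Acceptance Is Not Automatic}

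\begin{pro}\label{pro:counter}
Let $d=1$, $N=1$, and let the target be the standard Gaussian. There is a smooth $V$ with $1\le V''\le2$ and $V'''$ bounded such that, for every sufficiently small $h>0$, Metropolis-adjusted AD-HMC does not converge geometrically in $W_1$.
\end{pro}

\begin{proof}
Let $r_j=16^j$ for $j\ge1$. Choose an even $V$ with the stated bounds such that $V''=2$ on $[r_j/2,r_j]$ and $V''=1$ on $[r_j/8,r_j/4]$. For $r=r_j$,
\[
V(r)-V(0)-rV'(r/2)=\int_{r/2}^r(r-t)V''(t)\,dt-\int_0^{r/2}tV''(t)\,dt\ge\tfrac3{128}r^2 .
\]
Let $h\le1$, fix $\xi$, and start at $q=r/h$. Up to errors $O(h^2r)+O_\xi(1)$, the two half-step momenta are $-r/2$ and $r/2$, both $hQ$ and $hq'$ equal $r$, and $(P_1,P_2)=(-r,r)$. Since $U(q')-U(q)=\frac{q'-q}{h}\cdot\frac{hq'+hq}{2}$,
\[
\cH\circ\sigma-\cH=2V(r)-2rV'(r/2)+O(h^2r^2)+O_\xi(r),
\]
with an absolute constant in the first error term. For small $h$ this tends to $+\infty$ as $j\to\infty$. By dominated convergence $a(r_j/h)\to0$, and Theorem~\ref{thm:leap} applies.
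\end{proof}

In this example $\sup|\partial Q/\partial q|<1$ for small $h$, both for the exact motion and for the leapfrog step, where the derivative is $1-h^2V''/2$. So Theorem~4 of \cite{GLN} needs an additional hypothesis, and so does the leapfrog bound in Theorem~3.1 of \cite{GLN24}. Under A1--A3 and \eqref{eq:time}, Theorem~\ref{thm:leap} identifies the condition that is missing for geometric convergence.

\section{Conclusions}\label{sec:concl}

Below the first Gaussian resonance, and under the regularity conditions A1--A3, geometric convergence of exact AD-HMC is a property of the target alone: it is equivalent to the Poincar\'e inequality. The momentum need not be symmetric, unimodal or log-concave. After discretization, the shape of the momentum affects geometric convergence only through the acceptance probability, and mixtures of hyperbolic distributions keep this probability away from zero for all integrator parameters. We leave open whether a dimension-free bound like that of Theorem~\ref{thm:free} holds for non-convex kinetic energies on the whole range $T\sqrt{ML}<\pi$.

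\end{document}
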